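# Spurious overlaps suppress the linear instability toward recent memories in highly diluted attractor networks with biased learning rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In attractor networks that forget, capacity is thought to be limited by an instability: while an old memory is retrieved, the overlap with the most recent one grows exponentially. We prove that the mean current carried by spurious overlaps, identified by Benedetti et al., suppresses this instability. We study sigmoidal rate neurons, with the network size sent to infinity before the connectivity $K$, and derive the time-dependent mean field theory rigorously. Suppose that the postsynaptic function has nonzero mean, a third moment of the learning rule is nonzero, and the input is bounded. Then, at any load, no uncued memory grows at a sustained exponential rate, unless the mean curvature of the transfer function vanishes at all times. If this curvature stays away from zero, all spurious overlaps remain $O(1/K)$ forever, at fixed large $K$. For binary patterns and logistic neurons, we also bound the capacity attainable with any time-dependent uniform input. At coding levels below $1/3$, and on an interval of constant inputs, an arbitrarily small bias toward depression attains this bound in the limit of fast forgetting. For very sparse patterns, this happens at inputs where the covariance rule has zero capacity.

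## I. Introduction

Attractor networks store memories as stable states of their dynamics [1]. A network that learns continually must let old traces decay [2, 3], so its memories have unequal strengths. Pereira-Obilinovic, Aljadeff and Brunel [4] found that this limits the capacity of highly diluted rate networks. Beyond a certain age, a retrieval state still exists but is unstable toward the most recent memory.

Benedetti, Brunel, Marinari and Pereira-Obilinovic [5] studied such a network with a learning rule inferred from cortical data [6], whose postsynaptic (POST) function has a negative mean. Using a non-rigorous mean field theory and simulations, they showed that the small overlaps with unretrieved memories add up to a finite negative current $S$, which increases capacity. They explained the gain by sparser activity, and attributed the capacity limit to the same instability as in [4]. This leaves two questions. Does $S$ do anything that a fixed shift of the threshold does not? How much capacity can it provide?

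We show that $S$ is a feedback that controls the instability itself. When recent memories become unstable, their spurious overlaps grow. They are so numerous that they change the mean input by a finite amount while each is still microscopic. In the highly diluted limit we obtain four results.

- Theorem 1 derives the mean field theory, including the dynamics of $S$.
- Theorem 2 excludes sustained exponential growth of uncued memories, under the conditions given in the abstract. It does not require the dynamics to be stationary.
- Theorem 3 gives conditions under which a stable retrieval state survives arbitrarily strong uniform excitation.
- Theorem 4, for binary patterns and logistic neurons, gives a range of parameters where $S$ performs as well as the best possible global inhibition, in the limit of fast forgetting.

Activity-dependent thresholds [7] and gain variables that hold a network at the edge of stability [8] have been studied before. There the controller is added to the model, whereas here it consists of the stored memories. A denominator of the kind we exploit also appears in the noise variance of fully connected networks [2, 9]. The divergence behind our results is analogous to the one that forbids Bose condensation in two dimensions [10].

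## II. The model

The rates of $N$ neurons obey

$$\dot r_i=-r_i+\Phi(\lambda_i),\qquad \lambda_i=I(t)+\sum_{j\ne i}c_{ij}J_{ij}r_j .\tag{1}$$

The $c_{ij}$ are independent Bernoulli variables of mean $K/N$. The uniform input $I(t)$ is continuous, and a constant $I$ is equivalent to a threshold. The couplings are

$$J_{ij}=\frac1K\sum_{\alpha\ge0}w_\alpha f(\xi_i^\alpha)g(\xi_j^\alpha),\qquad w_\alpha=W(\alpha/K),\qquad W(s)=b\,\omega(as),\tag{2}$$

with learning rate $b>0$ and forgetting rate $a>0$. Brackets denote averages over a pattern entry. We assume the following throughout.

- The $\xi_i^\alpha$ are i.i.d. real variables, independent of the graph. The functions $f,g$ are bounded, with $\langle g\rangle=0$ and $\langle fg\rangle=1$.
- The forgetting curve $\omega$ is positive, Lipschitz, strictly decreasing and integrable, with $\omega(0)=1$.
- $\Phi:\mathbb R\to(0,1)$ is smooth with bounded derivatives, $\Phi'>0$, and $\Phi'(x)+|\Phi''(x)|\le Ce^{-c|x|}$.

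After rescaling, the model of [5] is of this form, with $\omega(s)=e^{-s}$.

Pattern $\mu$ is cued by setting $r_i(0)=r_0(\xi_i^\mu)\in[0,1]$, where $\langle r_0\rangle>0$. We follow the overlaps $m^\alpha=N^{-1}\sum_ig(\xi_i^\alpha)r_i$ and the population averages $q,\chi,\psi$ of $r_i^2$, $\Phi'(\lambda_i)$ and $\Phi''(\lambda_i)$. We call $\chi$ the *gain* and $\psi$ the *curvature*. We take $N\to\infty$ at fixed $K$, which is the highly diluted regime of [11].

## III. Mean Field Theory analysis

Define

$$\sigma^2=\langle f^2\rangle\langle g^2\rangle\int_0^\infty W^2ds,\qquad \beta=\tfrac12\langle gf^2\rangle\langle g^2\rangle,\qquad \kappa=-\beta\langle f\rangle .$$

Let $\nu$ be the finite measure on trace strengths given by $\int\phi\,d\nu=\int_0^\infty W\phi(W)\,ds$. Its support is $[0,b]$. For a cued memory of age $s$ and strength $w=W(s)$, the Dynamical Mean Field Theory (DMFT) is

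$$\dot r=-r+\Phi(\lambda),\qquad \lambda=I+S+wf(\xi)m+h,\qquad r(0)=r_0(\xi),\tag{3}$$

$$\partial_ty(v,t)=(v\chi-1)y+v^2q\psi,\qquad y(v,0)=0,\qquad S=-\kappa\int y(v,t)\,d\nu(v).\tag{4}$$

Here $h$ is a centered Gaussian process, independent of $\xi$, with $\mathbb E\,h(t)h(t')=\sigma^2\,\mathbb E\,r(t)r(t')$. The order parameters are $m=\mathbb E\,g(\xi)r$, $q=\mathbb E\,r^2$, $\chi=\mathbb E\,\Phi'(\lambda)$ and $\psi=\mathbb E\,\Phi''(\lambda)$.

**Theorem 1.**

*(a) For fixed $K$ and $t$, the quantities $m^\alpha,q,\chi,\psi$ converge in probability as $N\to\infty$ to deterministic limits $m_K^\alpha,q_K,\chi_K,\psi_K$.*

*(b) Equations (3)–(4) have a solution, unique in law. If $K\to\infty$ and $\mu/K\to s$, then $(m_K^\mu,q_K,\chi_K,\psi_K)\to(m,q,\chi,\psi)$ at every $t$, and*

$$\sup_{\alpha\ne\mu}\big|Km_K^\alpha(t)-\beta\,y(w_\alpha,t)\big|\to0 .$$

The proof is in Appendix A. Setting $\partial_ty=0$ recovers the stationary spurious overlaps of [5].

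By Eq. (4), a perturbation of the overlap with a memory of strength $v$ grows at rate $v\chi-1$. The most recent memory is therefore amplified by $e^{\Gamma(t)}$, where

$$\Gamma(t)=\int_0^t\big(b\chi(t')-1\big)\,dt',$$

and all other memories by less. In a stationary state, $b\chi>1$ is the linear instability criterion of [4, 5]. We define $\Gamma_K$ in the same way from $\chi_K$.

## IV. Stabilizing effect of spurious overlaps

**Theorem 2.** *Assume that $\kappa\ne0$ and that $I$ is bounded.*

*(a) In the DMFT, either $\psi(t)=0$ for all $t$, or*

$$\liminf_{t\to\infty}\Gamma(t)/t\le0 .$$

*(b) For every $\delta>0$ there are $A,L,K_0$, independent of $\mu$ and of $T\le\infty$, with the following property. If $K\ge K_0$ and $|\psi_K|\ge\delta$ on $[0,T)$, then for $0\le t'\le t<T$,*

$$\sup_{\alpha\ne\mu}|m_K^\alpha(t)|\le \frac AK,\qquad \Gamma_K(t)-\Gamma_K(t')\le A-\frac{t-t'}L .$$

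The proof is in Appendix B. Outside the degenerate case $\psi\equiv0$, part (a) says that the growth exponent of recent memories is nonpositive whenever it exists. This applies to fixed points, oscillations and stationary chaos reached from the cue. Part (b) covers the supralinear regime $\psi\ge\delta$, and holds for all times at finite connectivity.

The stationary equations show why this happens. Put $\lambda=\theta+wf(\xi)m+\sigma\sqrt q\,Z$, with $Z$ a standard Gaussian, and let

$$\mathcal F(m,q,\theta)=\big(\mathbb E\,g\Phi(\lambda),\ \mathbb E\,\Phi(\lambda)^2\big).$$

We call a solution of $(m,q)=\mathcal F(m,q,\theta)$ a *naive state* at total current $\theta$. If $b\chi<1$, it is a stationary state of the DMFT for the input

$$I=\theta+\kappa q\psi\,\Lambda(\chi),\qquad \Lambda(\chi)=\int\frac{v^2\,d\nu(v)}{1-v\chi}.\tag{5}$$

Since $1-W(s)\chi\le1-b\chi+Cs$, the integral $\Lambda$ diverges as $b\chi\uparrow1$. When $\kappa\psi\neq0$, it therefore takes an infinite input to reach the instability.

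Theorem 2 does not exclude instabilities of the feedback loop itself. To study them, let $P=\partial_{(m,q)}\mathcal F$ and

$$G(z)=\psi+\partial_{(m,q)}\chi\,(z+1-P)^{-1}\partial_\theta\mathcal F .$$

This is the linear response of the gain to the current. Call a naive state with $m>0$, $\psi>0$ and $b\chi=1$ *regular* if:

1. the eigenvalues of $P$ have real part less than 1, and $\sigma^2\,\mathbb E\,\Phi'(\lambda)^2<1$;
2. $\operatorname{Re}G(i\Omega)>0$ for every real $\Omega$.

Condition 1 is the usual stability condition at fixed current [12, 13]. Condition 2 says that the gain follows the current with a phase shift below $90^\circ$.

**Theorem 3.** *Let $\kappa>0$, and suppose that age $s$ has a regular state at current $\theta_*$. Then for every sufficiently large constant $I$, the DMFT has a locally exponentially stable stationary retrieval state with $b\chi<1$. As $I\to\infty$, its order parameters $m,q,\chi$ tend to those of the regular state, and $I+S\to\theta_*$.*

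Appendix C specifies the state space, proves the theorem and gives an example. Without $S$, a large input saturates every neuron. With $S$, the excess is cancelled and the network sits just inside its stability boundary.

## V. Capacity of the model

We say that age $s$ is *recalled* if the DMFT satisfies

$$\liminf_{t\to\infty} m(t)>0,\qquad \liminf_{t\to\infty}\Gamma(t)/t\le0 .$$

The capacity $s_c$ is the supremum of the recalled ages, or zero if there are none.

In this section the patterns are binary, with coding level $\mathbb P(\xi=1)=p\in(0,1/2)$. We take $b>4$ and

$$f=\xi-x,\qquad g=\frac{\xi-p}{p(1-p)},\qquad \Phi(\lambda)=\frac1{1+e^{-\lambda}},\qquad r_0=\xi .$$

The covariance rule is $x=p$, and $x>p$ is a bias toward depression. One finds $\kappa=(x-p)(1-2x)/[2p(1-p)]$.

For background and foreground fields $\lambda_0<\lambda_1$, put

$$u=\lambda_1-\lambda_0,\qquad D=\Phi(\lambda_1)-\Phi(\lambda_0),\qquad X=p\Phi'(\lambda_1)+(1-p)\Phi'(\lambda_0),$$

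$$w_*=\min\{u/D:\ bX\le1\},\qquad s_*=\omega^{-1}(w_*/b).\tag{6}$$

For exponential forgetting, $s_*=\ln(b/w_*)$. Fix a minimizer $(\lambda_0^*,\lambda_1^*)$, and set

$$u_*=\lambda_1^*-\lambda_0^*,\qquad I_*=\lambda_0^*+xu_*,\qquad d=-(\lambda_0^*+\lambda_1^*).$$

Appendix D shows that the minimum exists and that $s_*$ and $d$ are positive.

**Theorem 4.** *For this binary model:*

*(a) For every $a$, every $x$ and every continuous input $I(t)$, each recalled age satisfies $as\le s_*$.*

*(b) Let $p<x\le1/3$, and let $I\in(I_*,I_*+d]$ be constant. Then*

$$\lim_{a\to\infty}a\,s_c=s_* .$$

*More precisely, fix $s_1<s_*$. For all large $a$ there are $A$ and $K_0$ such that, if $K\ge K_0$ and $a\mu/K\le s_1$,*

$$m_K^\mu(t)\ge u_*/b,\qquad \sup_{\alpha\ne\mu}|m_K^\alpha(t)|\le A/K\qquad\text{for all }t\ge0 .$$

*(c) For each $b>4$ there is a nonempty open interval of inputs with the following property. For each $I$ in it and all sufficiently small $p<x$, one has $as_c\to s_*>0$, whereas the covariance rule $x=p$ has $s_c=0$ for all large $a$.*

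Part (a) covers every global inhibition scheme that acts through a continuous uniform current, including feedback and schemes tuned to the cued memory. Part (b) says that spurious overlaps reach this bound without tuning of the input inside the interval, and that the limit does not depend on the size of the bias. By part (c), the limiting capacity can jump from zero to its optimum as $\langle f\rangle$ becomes negative.

## VI. Conclusions

In the highly diluted limit, the spurious current regulates the gain of the network. Its set point is the instability toward recent memories, because the overlaps that would become unstable are the ones that generate the current.

This bears on the phase diagram of [5]. Under the hypotheses of Theorem 2, and unless $\psi\equiv0$, a state reached from a cue in the DMFT cannot have a positive growth exponent toward the most recent memory. Retrieval can still be lost in other ways, for instance through a fold, a finite perturbation or finite-size effects.

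Our constants are not practical estimates, and we have not checked regularity for the fitted parameters of [5]. For exponential forgetting, $\Lambda$ diverges only logarithmically, so the margin $1-b\chi$ in Theorem 3 is exponentially small in $I$. A weak bias should then require a very large $K$. For $\omega(s)=e^{-s^2}$, the divergence is the much stronger $(1-b\chi)^{-1/2}$. Networks with $K$ proportional to $N$ are not covered.

## Appendix A: Dynamic Mean Field Theory

### 1. Infinite size at fixed connectivity

This step is a standard local convergence argument [11, 14]. Set $r_i^{(0)}(t)=r_i(0)$, and obtain $r_i^{(n+1)}$ by solving Eq. (1) with $r_j^{(n)}$ in the field. Rates lie in $[0,1]$ and $|J_{ij}|\le C$, so induction gives

$$|r_i(t)-r_i^{(n)}(t)|\le Z_{i,n}(Ct)^n/n!,$$

where $Z_{i,n}$ counts the directed walks of length $n$ ending at $i$.

At fixed depth, the incoming neighborhoods of two given neurons converge in total variation to independent Galton–Watson trees with Poisson($K$) offspring. Their vertices carry i.i.d. marks $\xi=(\xi^\alpha)_\alpha$. On the tree, $\mathbb E Z_n=K^n$. Letting $N\to\infty$ and then $n\to\infty$, the means of the population averages converge and their variances vanish. This proves Theorem 1(a).

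The limits are expectations at the root of the tree, whose field is

$$\lambda=I+\sum_jJ(\xi,\xi_j)r_j=I+\sum_\alpha w_\alpha f(\xi^\alpha)M^\alpha,\qquad M^\alpha=\frac1K\sum_jg(\xi_j^\alpha)r_j .$$

The inputs $(\xi_j,r_j)$ are a Poisson($K$) number of independent copies of $(\xi,r)$. They are independent of the marks of the root.

### 2. Spurious overlaps

Let $\epsilon=K^{-1/2}$. For a random variable, $O(\eta)$ means that each $L^k$ norm, $k<\infty$, is at most $C_k\eta$. We omit the subscript $K$ on the order parameters in this subsection.

**Lemma 1.** *Suppose that $|m^\alpha|\le A/K$ on $[0,T]$ for all $\alpha\ne\mu$. Then on $[0,T]$, for $\alpha\ne\mu$,*

$$K\dot m^\alpha=(w_\alpha\chi-1)Km^\alpha+w_\alpha^2\big(\beta q\psi+O(\epsilon)\big).\tag{A1}$$

*With $S_K=\langle f\rangle\sum_{\alpha\ne\mu}w_\alpha m^\alpha$ and $h_K=\lambda-\mathbb E[\lambda\mid\xi]$,*

$$\lambda=I+S_K+w_\mu f(\xi^\mu)m^\mu+h_K+O(\epsilon),\qquad \mathbb E\,h_K^2\le\sigma^2+O(\epsilon^2).\tag{A2}$$

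*The constants may depend on $A$, but not on $T,\alpha,\mu$ or $I$.*

*Proof.* Let $(\xi',r')$ be the root of an independent tree, and put $J=J(\xi,\xi')$.

The remainder in (A2) is $\sum_{\alpha\ne\mu}w_\alpha(f(\xi^\alpha)-\langle f\rangle)m^\alpha$. It is a sum of independent centered terms bounded by $Cw_\alpha/K$, so it is $O(\epsilon)$. For the same reason $J=O(\epsilon)$, conditionally on any $\xi$. Also $\mathbb E h_K^2=K\,\mathbb E J^2r'^2\le K\,\mathbb E J^2$. This proves (A2).

Fix $\alpha\ne\mu$. Write $f,g,g',M$ for $f(\xi^\alpha),g(\xi^\alpha),g(\xi'^\alpha),M^\alpha$. The mean of $M$ is $m^\alpha$, and its $k$th cumulant is $O(K^{1-k})$ for $k\ge2$. Hence $M=O(\epsilon)$.

Let $\bar\lambda=\lambda-w_\alpha fM$, and let $\bar r$ be the rate driven by $\bar\lambda$ from the same initial value. Let $\bar J=O(\epsilon)$ be $J$ without its $\alpha$th term. None of $M,\bar\lambda,\bar r,\bar J$ depends on $\xi^\alpha$, and $\bar J$ does not depend on $\xi'^\alpha$. Taylor expansion gives

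$$r(t)-\bar r(t)=w_\alpha f\int_0^te^{-(t-t')}\Phi'(\bar\lambda(t'))M(t')\,dt'+O(w_\alpha^2\epsilon^2)=O(w_\alpha\epsilon).\tag{A3}$$

For a functional $F$ of the inputs, let $F^+$ be its value after adding the input $(\xi',r')$. This changes $\bar\lambda$ to $\bar\lambda+\bar Jr'$. The Mecke formula [15] reads

$$\mathbb E[M(t)F]=m^\alpha(t)\,\mathbb EF+\mathbb E\big[g'r'(t)(F^+-F)\big].\tag{A4}$$

*A decorrelation estimate.* Let $\Theta$ be a random $C^2$ function on $[0,1]^2$. Suppose that it depends only on the marks of the root other than $\xi^\alpha$, and on randomness independent of the tree. Suppose that its first and second derivatives are bounded by $B=O(\epsilon)$. We claim that, for $t_1,t_2\le T$,

$$\mathbb E\big[g\,\Theta(r(t_1),r(t_2))\big]=O(w_\alpha\epsilon^3).\tag{A5}$$

With $\bar r$ in place of $r$, the expectation vanishes. By (A3) and $\langle fg\rangle=1$, it therefore equals

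$$w_\alpha\sum_{l=1,2}\int_0^{t_l}e^{-(t_l-t')}\,\mathbb E[M(t')F_l]\,dt'+O(w_\alpha\epsilon^3),\qquad F_l=\partial_l\Theta(\bar r(t_1),\bar r(t_2))\,\Phi'(\bar\lambda(t')).$$

Apply (A4). Its first term is $O(\epsilon^3)$. In the second, replace the path $r'$ by its barred version $\bar r'$. The expectation becomes zero, since $g'$ is now independent of everything else. By (A3), the replacement costs $B|\bar J|\,O(\epsilon)=O(\epsilon^3)$. This proves (A5).

*The overlap equation.* Expanding $\mathbb E[g\Phi(\bar\lambda+w_\alpha fM)]$ gives

$$\dot m^\alpha+m^\alpha=w_\alpha\mathbb E[\Phi'(\bar\lambda)M]+\tfrac12w_\alpha^2\langle gf^2\rangle\,\mathbb E[\Phi''(\bar\lambda)M^2]+O(w_\alpha^3\epsilon^3).$$

By (A4), the first expectation is $m^\alpha\mathbb E\Phi'(\bar\lambda)+\mathbb E[g'\Theta(r')]$, with $\Theta(z)=z[\Phi'(\bar\lambda+\bar Jz)-\Phi'(\bar\lambda)]$. Applying (A5) to the primed tree, this equals $m^\alpha\chi+O(w_\alpha\epsilon^3)$.

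For the second expectation, use (A4) with $F=\Phi''(\bar\lambda)M$. It gives

$$m^\alpha\mathbb EF+\mathbb E\big[g'r'M\{\Phi''(\bar\lambda+\bar Jr')-\Phi''(\bar\lambda)\}\big]+K^{-1}\mathbb E\big[g'^2r'^2\Phi''(\bar\lambda+\bar Jr')\big].$$

The first term is $O(\epsilon^3)$. Replacing $r'$ by $\bar r'$ shows that the second is $O(\epsilon^3)$ and that the third is $K^{-1}\langle g^2\rangle q\psi+O(\epsilon^3)$. This proves (A1). ∎

### 3. Large connectivity

Fix $T$. The spurious overlaps start at zero and are equi-Lipschitz. As long as they are bounded by $A/K$, Eq. (A1) gives $K|m_K^\alpha|\le Ce^{CT}$ for large $K$, with $C$ independent of $A$. Taking $A>Ce^{CT}$, continuity shows that Lemma 1 applies on all of $[0,T]$.

Given the marks of the root, $h_K$ is a centered Poisson sum with covariance

$$K\,\mathbb E[J^2r'(t_1)r'(t_2)\mid\xi]=\sum_\alpha w_\alpha f(\xi^\alpha)\,\mathbb E[g(\xi'^\alpha)Jr'(t_1)r'(t_2)\mid\xi].$$

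The term $\alpha=\mu$ is $O(\epsilon)$. In each other term, split $J$ into $\bar J$ and its $\alpha$th term. By (A5), the parts containing $\bar J$ sum to $O(\epsilon)$. By (A3), the rest is

$$\frac{\langle g^2\rangle}K\sum_\alpha w_\alpha^2f(\xi^\alpha)^2\;\mathbb E\,r(t_1)r(t_2)+O(\epsilon).$$

The prefactor tends to $\sigma^2$ in probability. Conditional cumulants of order three and higher are $O(\epsilon)$.

Since $|\dot r|\le1$, we have $\mathbb E|h_K(t)-h_K(t')|^2\le C|t-t'|^2$. Thus $(h_K,r)$ is tight in path space, while $S_K$ and $m_K^\mu$ are bounded and equi-Lipschitz. In any subsequential limit, $h$ is Gaussian, independent of $\xi^\mu$, and has the required covariance. Equation (A2) gives (3). Integrating (A1) gives $Km_K^\alpha-\beta y(w_\alpha,\cdot)\to0$ uniformly in $\alpha\ne\mu$, and a Riemann sum gives the formula for $S$.

It remains to prove uniqueness. Couple two solutions $r,\tilde r$ with the same $\xi$, and let $d_0(t)=\|r(t)-\tilde r(t)\|_2$. Choose $(h,\tilde h)$ jointly Gaussian and independent of $\xi$, with covariance $\sigma^2$ times the joint second moments of $(r,\tilde r)$. Driving each solution with its own noise gives a new coupling, at distance $d_1$.

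The differences in $m$, $q$ and $h$ are at most $Cd_0$. Those in $\chi$, $\psi$ and $S$ are at most $C(d_0+\|y-\tilde y\|_\infty)$. Gronwall's inequality then gives $d_1(t)\le C\int_0^td_0$. Iterating, $d_n\le(CT)^n/n!$, so the two laws agree. This proves Theorem 1(b). ∎

## Appendix B: Stability toward recent memories

Put $\tau(t)=\int_0^t\chi$, which is strictly increasing.

*Proof of Theorem 2(a).* We first bound $S$. Equation (4) gives $|y|\le Ce^{Ct}$. The field $\lambda-S$ is a bounded variable plus a Gaussian of bounded variance, so $\chi\le Ce^{-c|S|}$. Hence

$$\frac d{dt}|S|\le-|S|+C+Ce^{Ct-c|S|},$$

which implies $|S|\le C'(1+t)$.

Suppose that $\liminf\Gamma(t)/t>0$. Then $t\le v_0\tau(t)+C$ for some $v_0\in(0,b)$. The functions

$$\hat B(z)=\int_0^\infty e^{t-z\tau(t)}q\psi\,dt,\qquad \hat S(z)=\int_0^\infty e^{t-z\tau(t)}S\chi\,dt$$

are therefore holomorphic for $\operatorname{Re}z>v_0$. Solving Eq. (4),

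$$e^tS(t)=-\kappa\int_0^te^{t'}q(t')\psi(t')\int v^2e^{v(\tau(t)-\tau(t'))}d\nu(v)\,dt'.$$

This is a convolution in the variable $\tau$. For $\operatorname{Re}z>b$, Fubini's theorem gives

$$\hat S(z)=-\kappa\,\hat B(z)\int\frac{v^2\,d\nu(v)}{z-v}.$$

The identity extends to the connected set $\{\operatorname{Re}z>v_0\}\setminus[0,b]$.

If $\hat B\not\equiv0$, it has no zero on some subinterval of $(v_0,b)$. The last integral then extends holomorphically across that subinterval. By Stieltjes inversion, $\nu$ has no mass there, contradicting its full support. Thus $\hat B\equiv0$, and uniqueness of the Laplace transform gives $q\psi\equiv0$. Since $q>0$, we get $\psi\equiv0$. ∎

*Proof of Theorem 2(b).* We again omit the subscript $K$. Work on an initial part of $[0,T)$ on which $|m^\alpha|\le A/K$ for all $\alpha\ne\mu$. The constant $A$ is chosen at the end, and $K$ is large depending on $A$. The constants $c,C,C_1$ below do not depend on $A$.

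By (A2), $\|\lambda-S_K\|_2\le C$. Since $|\psi|\ge\delta$ and $\Phi''$ vanishes at infinity, $\mathbb P(|\lambda|\le C)\ge c$. It follows that $|S_K|\le C$ and $\mathbb E\Phi(\lambda)\ge c$. Hence $q\ge(\mathbb Er)^2\ge c$.

By continuity, $\psi$ has a fixed sign. The sources $\beta q\psi+O(\epsilon)$ in (A1) therefore share one sign and have modulus in $[c,C]$. All spurious overlaps have that sign, and up to constant factors,

$$K|m^\alpha(t)|\asymp w_\alpha^2\int_0^te^{-(t-t')+w_\alpha(\tau(t)-\tau(t'))}dt'.\tag{B1}$$

Let $z\ge0$. Since $W$ is Lipschitz, $w_\alpha\ge b-b/(2+2z)$ for $\alpha\le cK/(1+z)$. Consequently

$$\frac1K\sum_{\alpha\ne\mu}w_\alpha^3e^{w_\alpha z}\ge\frac{c\,e^{bz}}{1+z}\qquad\text{if }K\ge C(1+z).$$

Sum (B1) with weights $w_\alpha/K$, and use $|S_K|\le C$ and $\tau(t)-\tau(t')\le C(t-t')$. For any fixed $L$, large $K$ and $t\ge L$, we obtain

$$\int_{t-L}^t\frac{e^{\Gamma(t)-\Gamma(t')}}{1+t-t'}\,dt'\le C_1,$$

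with $C_1$ independent of $L$.

Fix $L$ with $\ln(1+L)>eC_1$. Every $t\ge L$ then has a time $t''\in[t-L,t]$ with $\Gamma(t)\le\Gamma(t'')-1$. Given $t'\le t$, repeat this step backward from $t$ until the time is within $L$ of $t'$. The process ends because $|\dot\Gamma|\le C$, and it takes at least $(t-t')/L-1$ steps. Thus

$$\Gamma(t)-\Gamma(t')\le CL+1-(t-t')/L .$$

Inserting this in (B1), with $w_\alpha\le b$, gives $K|m^\alpha|\le A_1$ for a constant $A_1$ independent of $A$. Choose $A>\max(A_1,CL+1)$. By continuity, the bounds extend to all of $[0,T)$. ∎

## Appendix C: Stationary solutions and their stability

*State space.* Let $\mathcal H$ be the $L^2$ space of $\xi$ and of independent standard Gaussians $Z_1,Z_2,\dots$. Let $\mathcal G$ be the closed linear span of the $Z_k$. For any linear isometry $U:\mathcal H\to\mathcal G$, the process $h=\sigma Ur$ has the law required in Eq. (3).

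At constant $I$, the DMFT is thus an autonomous differential equation for $(r,y)\in\mathcal H\times C[0,b]$. Stability in Theorem 3 refers to this space. The vector field is $C^2$, because all $L^k$ norms with $k<\infty$ are equivalent on $\mathcal G+\operatorname{span}(1,f)$. For such an equation, an equilibrium is locally exponentially stable if the spectrum of its linearization lies in $\operatorname{Re}z<0$ [16].

*Proof of Theorem 3.* Since $1-P$ is invertible, the regular state continues smoothly in $\theta$, with $d\chi/d\theta=G(0)>0$. Just below $\theta_*$ we therefore have $b\chi<1$ and $\psi>0$. The input (5) is continuous there and tends to $+\infty$ as $\theta\uparrow\theta_*$, so every large $I$ occurs.

The corresponding equilibrium is $r=\Phi(\theta+wfm+\sigma\sqrt qZ_1)$ and $y=v^2q\psi/(1-v\chi)$, with $U$ chosen so that $Ur=\sqrt qZ_1$. The linearized rate equation is

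$$\delta\dot r=-\delta r+\Phi'(\lambda)\,(wf\,\delta m+\sigma U\delta r+\delta S).$$

Consider first perturbations with $\delta y=0$ and $\delta r$ orthogonal to $g$ and $r$. Then $U\delta r$ is centered and independent of $(\xi,Z_1)$. All order parameters are unchanged to first order, and this subspace is invariant. On it, $\delta r\mapsto\sigma\Phi'(\lambda)U\delta r$ has norm $\sigma(\mathbb E\Phi'^2)^{1/2}<1$. This part of the spectrum is stable.

The quotient has coordinates $(\delta m,\delta q,\delta y)$. The variable $U\delta r$ equals $Z_1\delta q/(2\sqrt q)$ plus a Gaussian independent of $(\xi,Z_1)$. Hence

$$\frac d{dt}(\delta m,\delta q)=(P-1)(\delta m,\delta q)+\partial_\theta\mathcal F\,\delta S .$$

Let $G_2(z)$ be the response of $q\psi$ to the current, defined in the same way as $G$. For $\operatorname{Re}z\ge0$, eliminating $\delta m,\delta q,\delta y$ from the resolvent equation leaves one scalar equation for $\delta S$. Its coefficient is $1+\kappa(GH_1+G_2H_2)$, where

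$$H_1=q\psi\int\frac{v^3\,d\nu}{(1-v\chi)(z+1-v\chi)},\qquad H_2=\int\frac{v^2\,d\nu}{z+1-v\chi}.$$

We show that this coefficient is nonzero, using the positive-real argument of control theory.

Condition 2, $G(\infty)=\psi>0$ and the minimum principle give $\operatorname{Re}G\ge c$ on $\operatorname{Re}z\ge0$. Also $|G|,|G_2|\le C$ there. These bounds are uniform for $\theta$ near $\theta_*$. Since $\operatorname{Re}H_1\ge0$, the argument of $GH_1$ stays away from $\pm\pi$. Therefore

$$|1+\kappa GH_1|\ge c\kappa|H_1| .$$

For fixed $z$, the numbers $(z+1-v\chi)^{-1}$ lie in one quadrant. Their modulus increases with $v$, as does $v/(1-v\chi)$. Chebyshev's association inequality for the measure $v^2d\nu$ gives

$$|H_1|\ge c\int\frac{v^3d\nu}{1-v\chi}\int\frac{v^2d\nu}{|z+1-v\chi|}.$$

The second integral is positive and at least $|H_2|$. The first diverges as $\theta\uparrow\theta_*$. Thus $|G_2H_2|=o(|H_1|)$ uniformly in $z$, and the coefficient does not vanish. ∎

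*Example.* In the binary model, let $\lambda_b>0$ solve $b\Phi'(\lambda_b)=1$. Take $w=2\lambda_b/\tanh(\lambda_b/2)$, which is less than $b$. At $\sigma=0$, the fields $\lambda_1=-\lambda_0=\lambda_b$ give a naive state with $b\chi=1$. The eigenvalues of $P$ are $w/b$ and $0$, and $G\equiv\psi=(1-2p)|\Phi''(\lambda_b)|>0$. By the implicit function theorem, this $w$ has a regular state for all large $a$.

## Appendix D: Optimal capacity

Write $\Phi_i'=\Phi'(\lambda_i)$ and $\rho_i=\tanh(|\lambda_i|/2)$, so that $|\Phi''(\lambda_i)|=\Phi_i'\rho_i$.

### 1. The variational problem

**Lemma 2.**

*(i) The minimum in Eq. (6) is attained, and $w_*\le\bar w<b$ with $\bar w$ independent of $p$. Every minimizer satisfies*

$$bX=1,\qquad 0<\lambda_1<-\lambda_0,\qquad \rho_1\ge\rho_0/2,\qquad p\Phi_1'\le(1-p)\Phi_0' .$$

*(ii) Fix $u>0$ and let $\lambda_0$ be random in $[-\infty,\infty]$, with $D=X=0$ at the endpoints. If $b\,\mathbb EX\le1$, then $\mathbb ED\le u/w_*$.*

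*Proof.* The ratio $D/u$ is the mean of $\Phi'$ over $[\lambda_0,\lambda_1]$. The pair $(-\lambda_b,\lambda_b)$ is feasible, and its mean $1/\bar w$ exceeds $1/b$. Feasible pairs with $D/u\ge1/\bar w$ are bounded. They have $u$ bounded away from zero, because $|D/u-X|\le Cu$. So the minimum is attained.

The partial derivatives of $D/u$ are $(D/u-\Phi_0')/u$ and $(\Phi_1'-D/u)/u$. They never vanish together, so every minimizer has $bX=1$.

The reflection $(\lambda_0,\lambda_1)\mapsto(-\lambda_1,-\lambda_0)$ preserves $D/u$, and lowers $X$ if $\Phi_0'>\Phi_1'$. Hence a minimizer has $|\lambda_1|\le-\lambda_0$. If $\lambda_1<0$, changing its sign preserves $X$ and raises $D/u$. Hence $\lambda_1\ge0$. Increasing $\lambda_1$ then lowers $X$, so $\Phi_1'\le D/u$. This excludes $\lambda_1=0$. The Lagrange condition is

$$(1-p)\Phi_0'\rho_0\,(D/u-\Phi_1')=p\Phi_1'\rho_1\,(D/u-\Phi_0'),\tag{D1}$$

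which excludes $\lambda_1=-\lambda_0$.

Next, $u/D$ is the mean of $4/(1-\rho^2)$ over $\rho\in[-\rho_0,\rho_1]$, and it is at most $1/\Phi_1'=4/(1-\rho_1^2)$. Jensen's inequality gives $(\rho_0^2-\rho_0\rho_1+\rho_1^2)/3\le\rho_1^2$, that is, $\rho_1\ge\rho_0/2$.

For the remaining claims we use two identities of the logistic function:

$$D=2\sinh(u/2)\sqrt{\Phi_0'\Phi_1'},\qquad \Phi_0'+\Phi_1'=D\coth(u/2)-D^2 .\tag{D2}$$

Parametrize pairs by $u$ and $\zeta=\frac12\ln(\Phi_1'/\Phi_0')\in(-u/2,u/2)$. With $\ell(\zeta)=pe^\zeta+(1-p)e^{-\zeta}$,

$$D(u,\zeta)=\frac{\cosh(u/2)-\cosh\zeta}{\sinh(u/2)},\qquad X=\frac{D\,\ell(\zeta)}{2\sinh(u/2)} .$$

Suppose that $0<\bar D\le D(u,\zeta)$. Increase $u$ at fixed $\zeta$ until the new pair has $\tilde D/\tilde u=\bar D/u$. Since $u/\sinh(u/2)$ decreases, this pair has

$$\tilde X\le\frac{\bar D\,\ell(\zeta)}{2\sinh(u/2)} .\tag{D3}$$

If a minimizer had $p\Phi_1'>(1-p)\Phi_0'$, its $\zeta$ would exceed the minimum point $\zeta_0>0$ of $\ell$. Applying (D3) with $\zeta_0$ and $\bar D=D$ would give a minimizer with $bX<1$. This contradiction completes (i).

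For (ii), we may assume $\bar D=\mathbb ED>0$. Put $e^{2\zeta}=\mathbb E\Phi_1'/\mathbb E\Phi_0'$ and $Q=(\mathbb E\Phi_0'\,\mathbb E\Phi_1')^{1/2}$. Averaging (D2) and using the Cauchy–Schwarz inequality gives

$$\bar D\le2Q\sinh(u/2),\qquad 2Q\cosh\zeta\le\bar D\coth(u/2)-\bar D^2 .$$

Hence $\bar D\le D(u,\zeta)$, and the right side of (D3) is at most $Q\ell(\zeta)=\mathbb EX\le1/b$. The pair constructed there is feasible, so $u/\bar D\ge w_*$. ∎

### 2. Upper bound

*Proof of Theorem 4(a).* In the DMFT, put $u=wm$ and $\lambda_0=I+S-xu+h$. Then, exactly,

$$\dot u=-u+w\,\mathbb ED,\qquad \chi=\mathbb EX .$$

Suppose that the age is recalled, and choose $T_n\to\infty$ with $\lim\Gamma(T_n)/T_n\le0$. Average the law of $(u,\lambda_0)$ over $[0,T_n]$, and let $\pi$ be a weak limit point on the compact set $[-b,b]\times[-\infty,\infty]$. It is supported on $u>0$, and $b\,\mathbb E_\pi X\le1$.

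For every continuous $\phi$, the time average of $\phi(u)\dot u$ tends to zero. Therefore $\mathbb E_\pi[D\mid u]=u/w$ almost surely. With positive probability $b\,\mathbb E_\pi[X\mid u]\le1$, and Lemma 2(ii) gives $w\ge w_*$. This is $as\le s_*$. ∎

### 3. Attaining the bound

*Proof of Theorem 4(b).* Put $\lambda_0=\theta-xu$ and $\lambda_1=\theta+(1-x)u$, and consider the rectangle

$$R=\{u_*\le u\le b,\ \ I_*\le\theta\le I_*+d\}.$$

The minimizer is the corner $(u_*,I_*)$, and $\lambda_0<0<\lambda_1$ throughout $R$. We need three facts.

1. On the side $u=u_*$, $D\ge u_*/w_*$. Indeed, $D$ increases with $\theta$ as long as $\lambda_1\le|\lambda_0|$.
2. On the side $\theta=I_*$, $bX<1$ for $u>u_*$. Indeed, both $|\lambda_i|$ increase with $u$.
3. $\Psi:=p\Phi''(\lambda_1)+(1-p)\Phi''(\lambda_0)=(1-p)\Phi_0'\rho_0-p\Phi_1'\rho_1$ is positive on $R$.

To prove the third, let $k=x/(1-x)$, so that $p/(1-p)<k\le1/2$. On the side $u=u_*$, both $|\lambda_i|$ lie in $[\lambda_1^*,|\lambda_0^*|]$. Lemma 2 gives $\rho_1\ge k\rho_0$ and $\rho_0\ge k\rho_1$ there. Both inequalities persist as $u$ increases, by the addition formula for $\tanh$ and $\tanh(kz)\ge k\tanh z$.

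If $|\lambda_0|\le\lambda_1$, then $\Phi_0'\ge\Phi_1'$ and $(1-p)\rho_0>p\rho_1$, so $\Psi>0$. Otherwise $\rho_0>\rho_1$. The derivatives of $\ln(\Phi_1'/\Phi_0')$ in $\theta$ and $u$ are $-\rho_0-\rho_1$ and $x\rho_0-(1-x)\rho_1$, both nonpositive on $R$. So $p\Phi_1'\le(1-p)\Phi_0'$ extends from the corner to $R$, and again $\Psi>0$.

We now turn to the dynamics at finite $K$. Let $2\delta=\min_R\Psi$ and $w_-=b\,\omega(s_1)>w_*$. By fact 1, we can fix $u_1\in(u_*,w_-)$ such that $w_-D>u_1$ on the segment $u=u_1$ of $R$. Set

$$u=w_\mu m_K^\mu\le b,\qquad Y=-S_K,\qquad \theta=I-Y .$$

Let $T$ be the first time at which one of $u>u_1$, $\theta>I_*$, $\psi_K>\delta$ fails. Since $\sigma^2=O(1/a)$, Eq. (A2) shows that all three hold at $t=0$ for large $a$ and $K$.

On $[0,T)$, Theorem 2(b) applies. Its proof gives $0\le m_K^\alpha\le A/K$ for $\alpha\ne\mu$. Hence $Y\ge0$ and $(u,\theta)\in R$. For $K$ large depending on $a$, Eq. (A2) gives

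$$\chi_K=X+O(a^{-1/2}),\qquad \psi_K=\Psi+O(a^{-1/2}),\qquad \dot u=-u+w_\mu D+O(a^{-1/2}).$$

Summing (A1), and using $w_\alpha\le b$ and $m_K^\alpha\ge0$, gives

$$\dot Y\le(b\chi_K-1)Y+O(1/a).$$

The constants in these estimates do not depend on $a$, $K$, $\mu$ or time.

Suppose that $T<\infty$. The estimates hold at $T$ by continuity. For large $a$ they give $\psi_K(T)>\delta$. If $u(T)=u_1$, they give $\dot u(T)>0$. If $\theta(T)=I_*$, then $Y=I-I_*>0$ and $u\ge u_1$, so fact 2 gives $\dot\theta(T)>0$. None of the three conditions can therefore fail first at $T$.

Thus $T=\infty$, which proves the bounds at finite $K$. For $as<s_1$, Theorem 1 carries the bounds on $m_K^\mu$ and $\Gamma_K$ to the DMFT, so age $s$ is recalled. Together with part (a), this gives $as_c\to s_*$. ∎

*Proof of Theorem 4(c).* As $p\to0$, the constraint $bX=1$ forces $\lambda_0^*\to-\lambda_b$. Equation (D1) gives

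$$\Phi'(\lambda_1^*)=1/w_*-O(p)\ge1/\bar w-O(p).$$

Since $\bar w<b$, there is $d_0\in(0,\lambda_b)$ such that $d\ge d_0$ for all small $p$. Fix $I\in(-\lambda_b,-\lambda_b+d_0)$. For small $p<x$ we have $I\in(I_*,I_*+d]$, so part (b) applies.

For the covariance rule, $S=0$. Background neurons then receive $I-pu+h$, with $|u|\le b$. At every age and time,

$$b\chi\ge b\Phi'(I)-O(p)-O(a^{-1/2}).$$

Since $|I|<\lambda_b$, we have $b\Phi'(I)>1$. For small $p$ and large $a$, $\Gamma$ therefore grows linearly, and no age is recalled. ∎
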